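# The Curse of Dimensionality in Modal and Projection-Pursuit Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Keywords:** principal component analysis, robust statistics, projection pursuit, minimax rate

## Abstract

Projection-pursuit principal component analysis (PCA) replaces the standard deviation by a robust scale and extracts one direction at a time. Modal PCA does so with the height of the projected density at its mode. Such methods examine only one-dimensional projections and are therefore expected to escape the curse of dimensionality. This study shows that they do not. For symmetric log-concave data with a relative gap $\gamma$ at every stage, the minimax error of the $k$-th modal component is $(\Theta(1)/\gamma)^k n^{-1/2}$ at a fixed relative bandwidth, up to a factor of the dimension $d$. The leading principal component thus requires exponentially many observations in $d$, whatever estimator is used. The lower bound holds for nearly normal data, for either order of extraction, and for every smooth scale whose influence function at the normal law differs from that of the standard deviation. We also construct a one-parameter family in which every law has an exponentially small angular breakdown point.

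## 1 Introduction

Classical PCA (cPCA) finds orthogonal directions of extreme variance. Li and Chen (1985) made it robust by substituting a robust scale for the standard deviation. Common choices are the median absolute deviation (MAD), the $Q_n$ scale (Rousseeuw and Croux, 1993) and the mean absolute value (Kwak, 2008). Modal PCA (MPCA; Sando and Hino, 2020) maximizes the projected density at its mode. It extracts the minor components first, so that the leading principal component is the direction left after $d-1$ stages. A main argument for projection pursuit is that it bypasses the curse of dimensionality (Huber, 1985).

Existing theory covers influence functions at elliptical laws (Croux and Ruiz-Gazen, 2005), limit distributions in fixed dimension (Cui et al., 2003) and consistency of individual components (Bali et al., 2011). Sando and Hino proved convergence of the MPCA objective and a breakdown bound for the first minor component. They left sharper asymptotics and high-dimensional data for future work. They also expressed the influence function of the $k$-th component through those of its predecessors. That recursion is our starting point, since it leaves open how much an error can grow from stage to stage.

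The closest work on this question concerns quadratic objectives. Liao et al. (2023) and Vandchali et al. (2025) gave upper bounds on the errors accumulated by inexact deflation algorithms. There the target itself is stable, because the error of an eigenvector involves only one inverse gap (Davis and Kahan, 1970). We show that with a robust scale the inverse gaps multiply in the target, so that no change of algorithm helps. To our knowledge, no lower bound of this kind was known. The contributions are the following.

- We determine the minimax rate of the $k$-th modal component, including the exact power $\gamma^{-k}$.
- We prove a Davis–Kahan theorem for non-quadratic objectives. Its exponential factor is attained for every smooth robust scale, including all those named above.
- We construct a regular one-parameter model in which the principal component rotates exponentially fast at every parameter value. With subexponentially many observations, no estimator improves asymptotically on a guess made without data.

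Section 2 gives the definitions and Section 3 states the results. The proofs are in the appendices.

## 2 Notation and Problem Setting

Let $X\sim P$ be a random vector in $\mathbb R^d$, symmetric about the origin, with invertible covariance $\Sigma$. We write $|v|$ for the Euclidean norm, $|v|_\Sigma^2=v^\top\Sigma v$, and $\mathbf e_i$ for the coordinate vectors. Angles are taken between lines. Derivatives are measured in operator norm.

A *scale* is a positive functional of a univariate law with $S(aY)=|a|S(Y)$, normalized to equal one at $\mathcal N(0,1)$. The *index* of $P$ is $F(v)=F_P(v)=S(v^\top X)^2$. Let $\varsigma=1$ for the *minor order*, used by MPCA, and $\varsigma=-1$ for the *principal order*, used by Li and Chen.

**Definition 2.1 (Components and gap).** Put $V_1=\mathbb R^d$. The component $\mathbf v_j$ minimizes $\varsigma F$ over the unit vectors of $V_j$, and $V_{j+1}=V_j\cap\mathbf v_j^\perp$. With $\lambda_j=F(\mathbf v_j)$, let
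$$
D_j(v)=\varsigma\{F(v)/\lambda_j-|v|^2\},\qquad \|v\|_j^2=|v|^2+|v|_\Sigma^2/\lambda_j .
$$
The index has *gap $\gamma\in(0,1]$ up to stage $k$* if
$$
D_j(a\mathbf v_j+w)\ge\gamma\|w\|_j^2\qquad(a\in\mathbb R,\ w\in V_{j+1},\ j\le k).\tag{1}
$$

Under (1), every stage has a unique global optimizer up to sign, with quadratic growth around it. For the standard deviation, (1) is exactly the relative eigengap condition $|\lambda_{j+1}-\lambda_j|/(\lambda_{j+1}+\lambda_j)\ge\gamma$.

Let $\phi_h$ be the $\mathcal N(0,h^2)$ density. The *modal scale* is
$$
S_\tau(Y)=\frac{c_\tau}{\sup_m \mathrm E\,\phi_{\tau\,\mathrm{sd}(Y)}(m-Y)},\qquad c_\tau=\{2\pi(1+\tau^2)\}^{-1/2}.
$$
In the minor order, it gives MPCA with bandwidth proportional to the projected standard deviation. For $\tau=0$ the denominator is the maximum of the density of $Y$, which is the target of MPCA when the bandwidth vanishes.

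To cover other scales, let $\mathcal B$ be the Banach space of even continuous real functions with finite norm $\sup_{s\ne0}s^{-4}e^{s^2/4}|g(s)|$.

**Definition 2.2 (Sensitive scale).** A scale is *smooth* if there is a $C^4$ function $\Psi$ near $0\in\mathcal B$ such that $S(Y)^2=\Psi(g)$ whenever $Y$ is log-concave with characteristic function $e^{-s^2/2}+g(s)$ and $g$ is near $0$. It is *$p$-sensitive*, for an even $p\ge4$, if also $\Psi'(0)[s^pe^{-s^2/2}]\ne0$.

When $\Psi'(0)$ is represented by a square-integrable influence function, this derivative is a nonzero multiple of its $p$-th Hermite coefficient. These coefficients all vanish only for $(y^2-1)/2$, the influence function of the standard deviation. A bounded influence function therefore implies sensitivity.

The usual scales are all $4$-sensitive. If $f$ is the characteristic function of $Y$, then
$$
\mathrm E\phi_\tau(Y)=\frac1\pi\int_0^\infty f(s)e^{-\tau^2s^2/2}ds,\qquad
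\mathrm E|Y|=\frac2\pi\int_0^\infty\frac{1-f(s)}{s^2}ds .
$$
This settles $S_\tau$ for $\tau\ge0$ and the mean absolute value. The MAD and $Q_n$ are smooth by the implicit function theorem applied to $\mathrm P(|Y|\le x)=\frac2\pi\int_0^\infty f(s)s^{-1}\sin(xs)\,ds$, with $f^2$ in place of $f$ for $Q_n$. Their derivatives are nonzero multiples of $x^3-3x$ at $x\approx0.674$ and $x\approx0.319$, respectively.

Finally, a law is *nearly normal* if it is an invertible linear image of a symmetric law with identity covariance and smooth density $e^{-U}$, where $0.9I\preceq\nabla^2U\preceq1.1I$.

## 3 Theoretical Properties

### 3.1 Minimax Rate of the Modal Components

Let $\mathcal P(d,k,\gamma)$ be the class of symmetric log-concave densities on $\mathbb R^d$ whose $S_\tau$-index has gap $\gamma$ up to stage $k$ in the minor order. For $n$ independent observations, put
$$
\mathcal R_n=\inf_{\hat{\mathbf v}}\ \sup_{P\in\mathcal P(d,k,\gamma)}\mathrm E\sin\angle(\hat{\mathbf v},\mathbf v_k(P)).
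$$

**Theorem 3.1 (Minimax rate).** Fix $\tau>0$. There are $c,C>0$, depending only on $\tau$, such that for all $2\le k<d$, $0<\gamma\le c$ and $n\ge1$,
$$
c\min\Big\{1,\frac{(c/\gamma)^k}{\sqrt n}\Big\}\le\mathcal R_n\le\min\Big\{1,\frac{d\,(C/\gamma)^k}{\sqrt n}\Big\}.
$$
For $k=d-1$, the same bounds hold for estimating the principal component $\mathbf v_d$. The lower bound also holds for $\tau=0$.

For the principal component, the factor $d$ can be absorbed into $C^{d-1}$. A small fixed error then takes $(\Theta(1)/\gamma)^{2(d-1)}$ observations. The upper bound is attained by the sample version of MPCA with the mode fixed at the origin.

### 3.2 Propagation of Errors

For $0<\eta\le A$, call $F$ *$(A,\eta)$-regular* if $A^{-1}|v|_\Sigma^2\le F(v)\le A|v|_\Sigma^2$ and the non-quadratic part $R(v)=F(v)-|v|_\Sigma^2$ satisfies
$$
|(\nabla R(v)-\nabla R(v'))^\top w|\le\eta\,|v-v'|_\Sigma|w|_\Sigma .
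$$
An even, $2$-homogeneous $C^1$ function $\hat F$ is *within $\delta$ of $F$* if $|\nabla(\hat F-F)(v)^\top w|\le\delta|v|_\Sigma|w|_\Sigma$ for all $v,w$.

**Theorem 3.2 (Perturbation bound).** In the minor order, let $F$ be $(A,\eta)$-regular with gap $\gamma$ up to stage $k<d$, and let $\hat F$ be within $\delta$ of $F$. There is $C=C(A)$ with the following property. If
$$
\beta=\frac{C\delta}{\gamma}\sum_{i=0}^{k-1}\Big(1+\frac{C\eta}{\gamma}\Big)^i\le\min\{\eta,1\},
$$
then every choice of components of $\hat F$ satisfies $\sin\angle(\hat{\mathbf v}_k,\mathbf v_k)\le\beta$. If $k=d-1$, the same bound holds for $\hat{\mathbf v}_d$.

For a quadratic index, as in cPCA or at a normal law, we may take $\eta=\gamma/k$ and obtain $\beta=O(k\delta/\gamma)$. When $\eta\gg\gamma$, each stage multiplies the bound by about $\eta/\gamma$. The next theorem shows that this factor really occurs.

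**Theorem 3.3 (Instability for every sensitive scale).** Let $S$ be $p$-sensitive for some $p$, and fix either order. There are $c,C>0$, depending only on $S$, with the following property. Let $2\le k<d$, $0<\eta\le c$, $0<\gamma\le c\eta^2$ and $0<\alpha\le1$, and put
$$
\delta=C\alpha\gamma\,(C\gamma/\eta)^{k-1}.
$$
Then there are nearly normal laws $P_+,P_-$ on $\mathbb R^d$ such that:

1. Both have gap $\gamma$ up to stage $k$, for $S$ and also for the standard deviation. Their indices are $(2,C\eta)$-regular, and their covariances have condition number at most $5e^{2\eta k}$.
2. $\mathrm{KL}(P_+\|P_-)\le\delta^2$, and $F_{P_-}$ is within $\delta$ of $F_{P_+}$.
3. $\sin\angle(\mathbf v_k(P_+),\mathbf v_k(P_-))\ge0.99\alpha$. If $d=k+1$, the same holds for $\mathbf v_d$.

Poor conditioning is not the cause. With $\eta$ of order $1/k$ and $\gamma$ a small multiple of $k^{-2}$, the condition number is bounded and cPCA needs polynomially many observations. The robust component still needs at least of order $k^{2k}$.

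### 3.3 Breakdown Point

Theorem 3.3 uses two carefully placed laws. The instability can also hold throughout a parametric model, with constant gaps.

**Theorem 3.4 (Instability at every parameter value).** Let $S$ be $4$-sensitive and use the minor order. There are $\gamma_0,C>0$, depending only on $S$, such that for every $d=3L$ there is a $2\pi$-periodic family $(P_\theta)_{\theta\in\mathbb R}$ of nearly normal laws with the following properties. Each has gap $\gamma_0$ up to stage $d-1$, $\mathrm{KL}(P_\theta\|P_{\theta'})\le C(\theta-\theta')^2$, and
$$
\mathbf v_d(P_\theta)=\pm\{-\sin(2^{L-1}\theta)\,\mathbf e_{d-1}+\cos(2^{L-1}\theta)\,\mathbf e_d\}.
$$

Sando and Hino define breakdown as the estimate becoming orthogonal to its original value. For every $\theta$, the law at $\theta'=\theta+\pi2^{-L}$ has an exactly orthogonal principal component. By Pinsker's inequality, the total variation version of their angular breakdown point is therefore $O(2^{-d/3})$ at every $P_\theta$.

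The squared sines of any estimate to these two directions sum to at least one. Averaging over a uniform $\theta$ gives, for every estimator,
$$
\mathrm E\sin^2\angle(\hat{\mathbf v},\mathbf v_d(P_\theta))\ge\tfrac12-O(\sqrt n\,2^{-d/3}).
$$
The constant guess $\mathbf e_d$ attains $1/2$.

## Conclusion

A gap at every stage makes cPCA estimable from polynomially many observations. For MPCA and the other standard projection-pursuit methods, it does not. The error of the $k$-th component can contain $k$ inverse gaps, and a guarantee for the first minor component does not extend to the principal component. Analyses at elliptical laws miss this effect because the index is quadratic there.

These are worst-case results, and we do not claim that typical data are unstable. The matching statistical upper bound is proved for $S_\tau$ with $\tau>0$, and its factor $d$ is not optimized.

## Appendix A: Proof of Theorem 3.1

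We deduce the result from Theorems 3.2 and 3.3.

**Lower bound.** Fix $\eta$ in Theorem 3.3. Then $P_\pm\in\mathcal P(d,k,\gamma)$ and $\delta\le\alpha(C\gamma)^k$. Take $\alpha=\min\{1,(C\gamma)^{-k}/\sqrt{2n}\}$. By Pinsker's inequality, the laws of the two samples are at total variation distance at most $1/2$. Since $\sin\angle$ is a metric on lines, Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) gives $\mathcal R_n\ge0.99\alpha/4$.

**Upper bound.** A symmetric log-concave density convolved with a normal density is maximal at zero. Hence
$$
F(v)=c_\tau^2|v|_\Sigma^2\,\chi(v/|v|_\Sigma)^{-2},\qquad\chi(y)=\mathrm E\phi_\tau(y^\top X).
$$
Define $\hat F$ by replacing $\Sigma=\mathrm EXX^\top$ and $\chi$ with sample averages. Regularity and the distance $\delta$ are invariant under linear changes of coordinates, so we may take $\Sigma=I$ when checking them.

On $|y|\le2$ we have $\chi\ge c$ by Chebyshev's inequality, and $\chi$ has bounded derivatives up to order two. Thus $F$ is $(C,C)$-regular. Put
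$$
\xi=\|\hat\Sigma-I\|+\sup_{|y|\le2}|\nabla(\hat\chi-\chi)(y)|.
$$
Since $\hat\chi(0)=\chi(0)$, the chain rule shows that $\hat F$ is within $C\xi$ of $F$ when $\xi\le c$. Theorem 3.2 bounds the loss by $(C/\gamma)^k\xi$ whenever this quantity is below one, and otherwise that bound is trivial.

The coordinates of $X$ have bounded fourth moments by log-concavity, so $\mathrm E\|\hat\Sigma-I\|_{\mathrm F}^2\le Cd^2/n$. The function $\phi_\tau'$ is Lipschitz and vanishes at zero. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give, for each coordinate $i$,
$$
\mathrm E\sup_{|y|\le2}|\partial_i(\hat\chi-\chi)(y)|^2\le\frac Cn\mathrm E(X_i^2|X|^2)\le\frac{Cd}n .
$$
Hence $\mathrm E\xi\le Cd/\sqrt n$. ∎

## Appendix B: Proof of Theorem 3.2

Let $\hat V_j$ be the subspace left after $j-1$ stages for $\hat F$. It has *tilt at most $b$* if $\hat V_j=\{x+Bx:x\in V_j\}$ for a linear map $B:V_j\to V_j^\perp$ with
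$$
\sum_{i<j}\max\{1,\sqrt{\lambda_i/\lambda_j}\}\,|\mathbf v_i^\top Bx|\le b|x|.
$$
The next lemma adapts the usual argument for stability under quadratic growth (Bonnans and Shapiro, 2000).

**Lemma B.1.** In either order, let $F$ be $(A,\eta)$-regular with gap $\gamma$ up to stage $j$. Let $\hat F$ be within $\delta$ of $F$, and let $\hat V_j$ have tilt at most $b$. Put $\varepsilon=\delta+\eta b+b^2$. There is $C_1=C_1(A)$ such that, if $\varepsilon\le\gamma/C_1$, then $\hat{\mathbf v}_j$ is parallel to $(I+B)(\mathbf v_j+w)$ for some $w\in V_{j+1}$ with $\|w\|_j\le C_1\varepsilon/\gamma$. Moreover, $\hat V_{j+1}$ has tilt at most
$$
\max\{1,\sqrt{\lambda_j/\lambda_{j+1}}\}\,\{b+C_1(\|w\|_j+b^2)\}.
$$

**Proof.** Put $T=I+B$, and note that $|Bx|\le b|x|$ and $\|Bx\|_j\le Cb|x|$. For $x\in V_j$, define $E(x)=\varsigma\{\hat F(Tx)/\lambda_j-|Tx|^2\}-D_j(x)$. Then
$$
\varsigma\lambda_jE(x)=(\hat F-F)(Tx)+\{R(Tx)-R(x)\}+2x^\top\Sigma Bx+|Bx|_\Sigma^2-\lambda_j|Bx|^2 .
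$$
For $i<j$, optimality of $\mathbf v_i$ gives $\nabla F(\mathbf v_i)^\top x=0$. Therefore
$$
2|x^\top\Sigma\mathbf v_i|=|\nabla R(\mathbf v_i)^\top x|\le\eta|\mathbf v_i|_\Sigma|x|_\Sigma,
$$
so the third term is of order $\eta b$. Differentiating each term yields
$$
|\nabla E(x)^\top y|\le C\varepsilon\|x\|_j\|y\|_j\qquad(x,y\in V_j).\tag{2}
$$

The perturbed stage minimizes $(D_j+E)(x)/|Tx|^2$ over $V_j$. Its value at $\mathbf v_j$ is $\nu=E(\mathbf v_j)/|T\mathbf v_j|^2=O(\varepsilon)$. The function $H(x)=E(x)-\nu|Tx|^2$ vanishes on $\mathbb R\mathbf v_j$ and also satisfies (2). A unit minimizer $x=a\mathbf v_j+w$ has $D_j(x)+H(x)\le0$. By (1),
$$
\gamma\|w\|_j^2\le|H(x)-H(a\mathbf v_j)|\le C\varepsilon(1+\|w\|_j)\|w\|_j .
$$
Thus $\|w\|_j\le C\varepsilon/\gamma$ and $|a|\ge1/2$. Dividing by $a$ proves the first assertion.

For $y\in V_{j+1}$, the vector $T(y+s\mathbf v_j)$ is orthogonal to $T(\mathbf v_j+w)$ exactly when
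$$
s+w^\top y+\{B(\mathbf v_j+w)\}^\top B(y+s\mathbf v_j)=0 .
$$
This has a unique solution $s$, and $|s|\le C(|w|+b^2)|y|$. The new graph map is $y\mapsto s\mathbf v_j+B(y+s\mathbf v_j)$, which has the stated tilt. ∎

In the minor order $\lambda_j\le\lambda_{j+1}$. Starting from $b_1=0$, the lemma gives tilt bounds
$$
b_{j+1}=b_j+C'(\delta+2\eta b_j)/\gamma
$$
as long as $b_j\le\eta$ and $b_{j+1}\le1$. For $C$ large, $b_{k+1}\le\beta/3$, so these conditions hold throughout. Finally, $\sin\angle(\hat{\mathbf v}_k,\mathbf v_k)\le|w|+2b_k\le\beta$. If $k=d-1$, then $\sin\angle(\hat{\mathbf v}_d,\mathbf v_d)\le b_d\le\beta$. ∎

## Appendix C: Nearly Normal Laws with a Prescribed Index

Let $S$ be $p$-sensitive and put $m(x)=\Psi'(0)[s^pe^{(rx-1/2)s^2}]$ for $x\in[0,1]$. We have $m(0)\ne0$ and $m'=O(r)$. Fix $r\in(0,1/200]$ so small that $\mu=m/m(1)$ satisfies $|\mu'|\le1/10$. Below, $u_I$ is the restriction of $u$ to the coordinates in $I$.

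**Lemma C.1.** Let $I_l\subset\{1,\dots,d\}$ be sets of size at most six, with each coordinate in at most three of them. Let $q_l$ be a homogeneous polynomial of degree $p$ in $u_{I_l}$, with coefficients bounded by $20$. For $\eta\le c$, the function
$$
e^{-|u|^2/2}\prod_l\{1+\eta\,m(1)^{-1}q_l(u)e^{r|u_{I_l}|^2}\}\tag{3}
$$
is the characteristic function of a nearly normal $Z$ with identity covariance. The function $R_0(u)=S(u^\top Z)^2-|u|^2$ satisfies
$$
\|\nabla^iR_0(u)\|\le C\eta|u|^{2-i}\qquad(0\le i\le4),\tag{4}
$$
$$
R_0(u)=\eta\sum_l\mu(|u_{I_l}|^2)q_l(u)+O\Big(\eta^2\big(\textstyle\sum_l|q_l(u)|\big)^2\Big)\qquad(|u|=1).\tag{5}
$$
The constants depend only on $S$ and $p$. If $\det(I+N)=1$, then
$$
\mathrm{KL}((I+N)Z\,\|\,Z)\le\operatorname{tr}N+\|N\|_{\mathrm F}^2.\tag{6}
$$

**Proof.** On $\mathbb R^{I_l}$, the inverse Fourier transform of
$$
e^{-|u|^2/2}\{1+\eta\,m(1)^{-1}q_l(\sqrt3u)e^{3r|u|^2}\}
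$$
is the standard normal density multiplied by $1+\eta h_l$. Here $h_l$ is an even real polynomial times a decaying Gaussian. For small $\eta$, this is a probability density whose negative logarithm has Hessian within $C\eta$ of $I$.

Take independent vectors with these densities. Add independent standard normal variables until each coordinate label occurs three times. Let $Z_i$ be the sum of the variables labelled $i$, divided by $\sqrt3$. Then $Z$ has characteristic function (3), and its covariance is $I$ because $p\ge4$.

The vector $Z$ is an orthogonal projection of the product vector, and both Hessian bounds pass to such marginals. The lower bound is the preservation of strong log-concavity (Brascamp and Lieb, 1976). The upper bound holds because the Hessian of a marginal potential is a conditional mean of Hessians minus a conditional covariance.

For a unit vector $u$, the characteristic function of $u^\top Z$ is $e^{-s^2/2}+g_u(s)$, where
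$$
g_u(s)=e^{-s^2/2}\Big\{\prod_l(1+a_l)-1\Big\},\qquad a_l=\frac{\eta s^pq_l(u)}{m(1)}\exp\Big(rs^2\sum_{i\in I_l}u_i^2\Big).
$$
This expression is entire in $u$. For complex $|u|\le2$ and small $\eta$, we have $1+|a_l|\le e^{2rs^2|u_{I_l}|^2}$ and $\sum_l|u_{I_l}|^2\le12$. With $\bar q=\sum_l|q_l(u)|\le C$, it follows that
$$
\Big|\prod_l(1+a_l)-1\Big|\le C\eta\bar q\,s^pe^{24rs^2},\qquad
\Big|\prod_l(1+a_l)-1-\sum_la_l\Big|\le C\eta^2\bar q^2s^{2p}e^{24rs^2}.
$$
Since $24r<1/4$, Cauchy's estimates along complex lines show that $u\mapsto g_u\in\mathcal B$ is smooth. Each derivative of fixed order is $O(\eta)$ on the unit sphere, uniformly in $d$. Now $R_0(u)=|u|^2\{\Psi(g_{u/|u|})-1\}$. The chain rule gives (4), and Taylor's formula for $\Psi$ gives (5).

The divergence in (6) equals $\mathrm E\{U(Z+NZ)-U(Z)\}$. Expand it using $\nabla^2U\preceq2I$ and $\mathrm E\,\nabla U(Z)^\top NZ=\operatorname{tr}N$. ∎

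## Appendix D: Proof of Theorem 3.3

Each stage will be nearly flat towards the next coordinate. The orthogonality constraint converts the error of the preceding stage into a force in that flat direction.

We first take $d=k+1$. Let $K$ be a large constant, and assume that $\eta$ is small and $\gamma\le\eta^2/K^2$. Within the proof, $C$ and $O(\cdot)$ do not depend on $K$. Put $\kappa=K\gamma$, $\rho=1-\varsigma\eta$ and $a=1-\kappa/\eta$, and let
$$
\lambda_j=\rho^{1-j}\quad(j\le k),\qquad\lambda_{k+1}=(1+20\varsigma\gamma)\lambda_k .
$$
With $u_0=0$, define
$$
q_j=u_j^{p-2}\big(-au_{j+1}^2+\tfrac1{10}u_{j-1}u_{j+1}\big)\quad(1\le j<k),\qquad
q_k=\tfrac1{10}u_{k-1}u_{k+1}(u_k^2+u_{k+1}^2)^{(p-2)/2}.
$$
Apply Lemma C.1 to the polynomials $\varsigma q_j$, with $I_j=\{j-1,j,j+1\}\setminus\{0\}$. Let $\Sigma=\operatorname{diag}(\lambda_j)$, and let $F$ be the index of $X=\Sigma^{1/2}Z$. It is $(2,C\eta)$-regular by (4), and $F(\mathbf e_j)=\lambda_j$ by (5).

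**Step 1: the unperturbed components.** We show that $\mathbf v_j=\mathbf e_j$ with gap $\kappa/3$ for $j<k$. In the coordinates $u_i=\sqrt{\lambda_i/\lambda_j}\,v_i$,
$$
D_j(v)=\sum_i\Delta_iu_i^2+\varsigma R_0(u),\qquad\Delta_i=\varsigma(1-\lambda_j/\lambda_i).
$$
Here $\Delta_{j+1}=\eta$, $\Delta_i\ge1.9\eta$ for $j+2\le i\le k$, and $\Delta_{k+1}\ge\eta$.

Let $u$ be a unit vector supported on $i\ge j$. Put $y=u_{j+1}$ and $z=(\sum_{i\ge j+2}u_i^2)^{1/2}$. The polynomials $q_i$ with $i<j$ vanish at $u$. The other terms in (5) contribute to $\varsigma R_0/\eta$ as follows.

- The term $q_j$ contributes at least $-a(1+z^2/10)(1-y^2-z^2)y^2\ge-a(1-y^2)y^2$.
- The remaining terms containing $a$ contribute at least $-1.1\sum_{i=j+2}^ku_i^2$.
- The terms with coefficient $1/10$ contribute at least $-0.11(y^2z+z^2)\ge-0.06y^4-0.17z^2$.
- The remainder contributes at least $-C\eta(y^4+z^2)$.

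Since $\eta(1-a)=\kappa$ and $a\ge1/2$, these bounds give
$$
D_j(v)\ge\kappa y^2+\tfrac14\sum_{i\ge j+2}\Delta_iu_i^2 .
$$
By homogeneity this holds on all of $V_j$. As $\Delta_i\ge(\eta/3)(1+\lambda_j/\lambda_i)$ for $i>j$, the claim follows. On the remaining plane $V_k$ the index is quadratic, and $\mathbf v_k=\mathbf e_k$.

For $j<k$, all the $q_i$ vanish to second order at $\mathbf e_j$. Hence (5) gives $\nabla D_j(\mathbf e_j)=0$ and determines the Hessian exactly. For $x\in\mathbb R^d$, $x_0=0$ and $w\in V_{j+1}$,
$$
\tfrac12\nabla^2D_j(\mathbf e_j)[x,w]=\Big(\frac\kappa\rho x_{j+1}+\frac\eta{20}x_{j-1}\Big)w_{j+1}+\sum_{i\ge j+2}\Big|\frac{\lambda_i}{\lambda_j}-1\Big|x_iw_i.\tag{7}
$$

**Step 2: the perturbation.** Put
$$
G=\frac{\rho\eta}{20\kappa},\qquad t=1000\alpha\gamma G^{1-k},\qquad\vartheta_j=\frac{\rho t}\kappa G^{j-1}.
$$
Our assumptions imply, for $j<k$,
$$
G\ge\frac K{25\eta},\qquad t\le2\kappa\vartheta_j,\qquad\eta\vartheta_j\le C\gamma G^{j+1-k},\qquad\vartheta_j\le\frac{C\eta}{K^2}.\tag{8}
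$$
Let $P_\pm$ be the law of $X\mp\varsigma tX_2\mathbf e_1$. By (6), $\mathrm{KL}(P_+\|P_-)\le5t^2$. The index $\hat F(v)=F(v-\varsigma tv_1\mathbf e_2)$ of $P_+$ is within $Ct$ of $F$, as is that of $P_-$. This proves assertion 2.

The reflection $\operatorname{diag}((-1)^i)$ preserves every $q_j$ and hence exchanges $P_+$ and $P_-$. It suffices to analyze $P_+$, whose quantities carry hats.

**Step 3: amplification.** Let $B_j$ and $b_j$ be the graph map and tilt of $\hat V_j$. We claim that, for $j<k$, every choice of $\hat{\mathbf v}_j$ is parallel to $(I+B_j)(\mathbf e_j+\mathbf w_j)$, where
$$
\mathbf w_j=\theta_j\mathbf e_{j+1}+\mathbf z_j,\quad\mathbf z_j\in V_{j+2},\quad|\theta_j/\vartheta_j-1|\le\tfrac12,\quad\|\mathbf z_j\|_j\le C\vartheta_j/K.\tag{9}
$$
For large $K$ this implies $\|\mathbf w_j\|_j\le3\vartheta_j$.

Suppose that the latter bound holds at all earlier stages. We have $b_1=0$, and for $j\ge2$ the tilt recursion of Lemma B.1 gives $b_j\le10C_1\vartheta_{j-1}$. In particular, $b_j\le C\eta\vartheta_j$. By (8), Lemma B.1 applies at stage $j$ with $\varepsilon\le C\kappa\vartheta_j$ and gap $\kappa/3$. Thus $\hat{\mathbf v}_j$ is parallel to $v=\mathbf e_j+x$, where $x_j=0$ and $\|x\|_j\le C\vartheta_j$. Since $D_j$ vanishes to second order at $\mathbf e_j$,
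$$
|\hat\lambda_j/\lambda_j-1|\le C(\vartheta_j^2+t)\le C\eta\vartheta_j.\tag{10}
$$

For $w\in V_{j+1}$ and $w'=w+B_jw$, optimality gives $\nabla\hat F(v)^\top w'=2\hat\lambda_jv^\top w'$, where $|v^\top w'|\le C\vartheta_j|w|$. Expand at $\mathbf e_j$, using (4), (10) and the bound on $b_j$. The result is
$$
\nabla^2D_j(\mathbf e_j)[x,w]=-\frac\varsigma{\lambda_j}\nabla(\hat F-F)(v)^\top w'+O(\eta\vartheta_j^2)\|w\|_j.\tag{11}
$$
The first term on the right is $O(t)\|w\|_j$. Taking $w=\mathbf z_j$ in (7) and (11) gives $\|\mathbf z_j\|_j\le C(t/\eta+\vartheta_j^2)\le C\vartheta_j/K$.

Next take $w=\mathbf e_{j+1}$. For $j=1$, the first term on the right of (11) is $2t\{1+O(\eta)\}$. Hence $\theta_1/\vartheta_1=1+O(\eta+1/K)$. For $j\ge2$, orthogonality to $\hat{\mathbf v}_{j-1}$ gives $x_{j-1}=-\theta_{j-1}+O(\vartheta_j^2)$. Therefore
$$
\frac\kappa\rho\theta_j=\frac\eta{20}\theta_{j-1}+O(t+\eta\vartheta_j^2),
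$$
and by (8),
$$
\frac{\theta_j}{\vartheta_j}=\frac{\theta_{j-1}}{\vartheta_{j-1}}+O\big(G^{1-j}+K^{-1}G^{j+1-k}\big).
$$
The errors sum to $O(\eta+1/K)$, uniformly in $k$. This proves (9) and closes the induction.

**Step 4: the gap at stages $j<k$.** Write $f[v;w]=f(v+w)-f(v)-\nabla f(v)^\top w$. By (4),
$$
|\nabla_wR_0[u;w]|\le C\eta|w|,\qquad|\nabla_uR_0[u;w]|\le C\eta|w|^2/|u|.\tag{12}
$$
For the second bound, use the third derivative when $|w|\le|u|/2$ and the second derivative otherwise.

Choose the sign of $\hat{\mathbf v}_j$ so that $\|\hat{\mathbf v}_j-\mathbf e_j\|_j\le C\vartheta_j$. Every vector in $\hat V_{j+1}$ has the form $w'=w+B_{j+1}w$, with $w\in V_{j+1}$ and $\|w'-w\|_j\le C\vartheta_j|w|$. Optimality gives
$$
\hat\lambda_j\hat D_j(\hat{\mathbf v}_j+w')=\varsigma\{\hat F[\hat{\mathbf v}_j;w']-\hat\lambda_j|w'|^2\},\qquad
\lambda_jD_j(\mathbf e_j+w)=\varsigma\{F[\mathbf e_j;w]-\lambda_j|w|^2\}.
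$$
We compare the right sides in units of $\lambda_j\|w\|_j^2$. The vectors $w$ and $B_{j+1}w$ have disjoint supports, so by (10) the quadratic parts differ by $O(t+\vartheta_j^2)$. By (12), the other parts differ by $O(\eta\vartheta_j)$. The total is $O(\gamma)$ by (8), whereas the second expression is at least $K\gamma/3$. The norms $\|\cdot\|_j$ of the two laws are comparable. For large $K$, the law $P_+$ therefore has gap $\gamma$ at stage $j$.

**Step 5: the last stage.** Put $\vartheta=\vartheta_{k-1}$ and $B=B_k$, so that $b_k\le C\vartheta$. For $x\in V_k$, (9) and orthogonality to $\hat{\mathbf v}_{k-1}$ give
$$
(Bx)_{k-1}=-\theta_{k-1}x_k+O(\vartheta/K)|x|.
$$
On $V_k$, (5) gives $R_0=0$ and $\varsigma\nabla R_0(u)=(\eta/10)u_{k+1}\mathbf e_{k-1}$. Let $x(\varphi)=\cos\varphi\,\mathbf e_k+\sin\varphi\,\mathbf e_{k+1}$. Then
$$
\Theta(\varphi):=\varsigma\Big\{\frac{\hat F(x+Bx)}{\lambda_k|x+Bx|^2}-1\Big\}=20\gamma\sin^2\varphi-\omega\sin\varphi\cos\varphi+\mathrm{err}(\varphi),
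$$
where
$$
\omega=\frac{\eta\theta_{k-1}\sqrt{\lambda_{k-1}\lambda_{k+1}}}{10\lambda_k}\in[800\alpha\gamma,\,4000\alpha\gamma].
$$
By (4) and the integral form of Taylor's remainder, $\|\mathrm{err}\|_{C^2}\le C(t+\vartheta^2+\eta\vartheta/K)\le C\omega/K$.

Up to a constant, the main term is $\Omega\sin^2(\varphi-\varphi_0)$, where $\Omega^2=400\gamma^2+\omega^2$ and $\sin2\varphi_0=\omega/\Omega$. Hence $\Theta$ has a minimizer $\hat\varphi=\varphi_0+O(\omega/(K\Omega))$, and
$$
\Theta(\varphi)-\Theta(\hat\varphi)\ge\tfrac12\Omega\sin^2(\varphi-\hat\varphi).
$$
The map $I+B$ is nearly isometric. Consequently $\hat D_k(\hat{\mathbf v}_k+w)\ge\Omega|w|^2/3$ for $w\in\hat V_{k+1}$, which gives gap $\gamma$ at stage $k$.

The vectors $\hat{\mathbf v}_k$ and $\hat{\mathbf v}_{k+1}$ lie within $O(\vartheta)=O(\omega/(K\Omega))$ of $\pm x(\hat\varphi)$ and $\pm x(\hat\varphi+\pi/2)$. The reflection of Step 2 sends $x(\varphi)$ to $\pm x(-\varphi)$. Both sines in assertion 3 are therefore at least
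$$
\Big(1-\frac CK\Big)\frac\omega\Omega\ge\Big(1-\frac CK\Big)\frac{40\alpha}{\sqrt{1+1600\alpha^2}}\ge0.99\alpha .
$$

**Step 6: the case $d>k+1$.** Append independent centered normal coordinates of variance $4^\varsigma\lambda_{k+1}$. The index is even in the appended part $y$ of its argument. By (4),
$$
\big|\hat F(v+y)-\hat F(v)-|y|_\Sigma^2\big|\le C\eta|y|_\Sigma^2 .
$$
Adding $y$ thus increases $\hat D_j$ by at least $\|y\|_j^2/4$ for every $j\le k$. The first $k$ components and the gap $\gamma$ are preserved.

In all cases, the covariances of $P_\pm$ lie between $(1-Ct)\Sigma$ and $(1+Ct)\Sigma$, and $t\le C\gamma/K$. This gives the statements on the standard deviation and the condition number. ∎

## Appendix E: Proof of Theorem 3.4

We build a law that is invariant under rotating successive planes at speeds $1,2,4,\dots$, and break the symmetry in the first plane only. The components then turn like a train of gears. Group actions with exponentially growing weights are a known source of lower bounds in invariant theory (Derksen and Makam, 2020). The main task here is to show that the gap does not decay along the train.

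Divide $u\in\mathbb R^{3L}$ into cells $u_{[l]}=(a_l,x_l,y_l)$, and put $z_l=x_l+\mathrm iy_l$. Apply Lemma C.1 with $p=4$ to $q_l$ on cell $l$ and to $\zeta q_l'$ on cells $l,l+1$, where
$$
q_l=(a_l^2-3|z_l|^2)^2,\qquad q_l'=a_l\{|z_l|^2a_{l+1}+\operatorname{Re}(z_l^2\bar z_{l+1})\}.
$$
We fix a small $\eta$ and then a small $\zeta>0$. Below, $C$ depends only on $S$. The constants in $c$ and $O(\cdot)$ may also depend on $\eta$, but not on $\zeta$, $l$ or $L$.

Put $\Phi_\zeta(u)=S(u^\top Z)^2$. The Cauchy estimates of Appendix C allow complex $\zeta$. Hence, on the unit sphere, $\Phi_\zeta(u)$ has uniformly bounded derivatives up to order four jointly in $(u,\zeta)$.

**Step 1: symmetry.** By (3), the law of $Z$ is invariant under simultaneous conjugation of the $z_l$ and under
$$
g_\theta:(a_l,z_l)_l\mapsto(a_l,e^{\mathrm i2^{l-1}\theta}z_l)_l .
$$
Let $\Sigma^{-1}$ be the matrix of the quadratic form
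$$
Q_1(u)=\sum_m4^{1-m}|u_{[m]}|^2+\zeta^2(a_1+x_1)^2,
$$
and let $P_\theta$ be the law of $g_\theta\Sigma^{1/2}Z$. It is also the law of $g_\theta\Sigma^{1/2}g_\theta^{-1}Z$, and this matrix depends on $\theta$ only in the first cell.

We can thus apply (6) with $N$ supported on the first cell and $\|N\|\le C|\theta-\theta'|$. Since $\det(I+N)=1$, we have $|\operatorname{tr}N|\le C\|N\|^2$. This proves the divergence bound. Rotations preserve gaps and rotate components. It remains to show that $P_0$ has a constant gap and that $\mathbf v_d(P_0)=\pm\mathbf e_d$.

Put $Q_l=4^{l-1}Q_1$. In the coordinates $u=\Sigma^{1/2}v$, the components successively maximize $Q_l/\Phi_\zeta$ under $Q_l$-orthogonality, for any choice of $l$. Let $W_l$ be the span of the cells $m\ge l$. On $W_l$, put
$$
\bar Q(u)=\sum_{m\ge l}4^{l-m}|u_{[m]}|^2,\qquad[u]_l^2=\sum_{m\ge l}16^{l-m}|u_{[m]}|^2 .
$$
We call the part $u'$ of $u$ in $W_{l+1}$ its *tail*. All $C^i$ norms are taken on the unit sphere of $W_l$.

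**Step 2: the uncoupled problem.** Let $J_*=\bar Q/\Phi_0$. On the unit sphere of cell $l$, we have $\Phi_0=\psi(\eta q_l)$ for a $C^4$ function with $\psi(0)=\psi'(0)=1$, and $q_l=(4a_l^2-3)^2$. In this cell let
$$
\mathbf f_1=(\sqrt3/2,1/2,0),\qquad\mathbf f_2=(-1/2,\sqrt3/2,0),\qquad\mathbf f_3=(0,0,1).
$$
Then $q_l(\cos s\,\mathbf f_2+\sin s\,\mathbf f_3)=(3-\cos^2s)^2$. The function $\Phi_0$ is even in the tail. By (4), for $\nu\ge0.9$,
$$
\nu\Phi_0(u)-\bar Q(u)\ge\nu\Phi_0(u_{[l]})-|u_{[l]}|^2+|u'|^2/2 .
$$
It follows that $J_*$ has the following maximizers on the unit sphere:

- over $W_l$, the two antipodal circles $a_l=\pm\sqrt3/2$ in cell $l$, on which $J_*=\Phi_0=1$;
- over $\mathbf f_1^\perp$, the points $\pm\mathbf f_2$;
- over $\{\mathbf f_1,\mathbf f_2\}^\perp$, the points $\pm\mathbf f_3$.

In each case $J_*$ decreases by at least $c$ times the squared distance from the maximizers.

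**Step 3: the induction hypothesis.** Suppose that the first $3(l-1)$ components are unique. Suppose also that the remaining space is the graph of a map $B:W_l\to W_l^\perp$ with
$$
Bu=\zeta(a_l+x_l)\mathbf b+B'u,\qquad Q_l(B'u)^{1/2}\le\zeta^{3/2}[u]_l.\tag{13}
$$
Here $\mathbf b$ is a fixed nonzero vector of $\mathbb R^3$, placed in cell $l-1$. It is identified in Step 6 and does not depend on $\zeta$, $l$ or $L$. For $l=1$, take $B=0$. By uniqueness, $B$ commutes with conjugation.

The objective is now $J(u)=Q_l(u+Bu)/\Phi_\zeta(u+Bu)$. Write $J=J_0+E$, where $J_0=\bar Q/\Phi_\zeta$ is invariant under every $g_\theta$. Both $J$ and $J_0$ are within $O(\zeta)$ of $J_*$ in $C^3$.

Every polynomial involving the earlier cells vanishes to order at least three on $W_l$. Hence $\nabla R_0(u)\in W_l$ for $u\in W_l$. By (4), the function $R_0(u+Bu)-R_0(u)$ has $C^2$ norm at most $C\eta\|B\|^2$. For $l\ge2$, (13) therefore gives
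$$
E=\zeta^2|\mathbf b|^2\Big\{(a_l+x_l)^2\frac{4-J_0}{\Phi_\zeta}+\mathrm{err}\Big\},\qquad\|\mathrm{err}\|_{C^2}\le C\eta+O(\zeta^{1/2}).\tag{14}
$$
For $l=1$, we have $E=\zeta^2(a_1+x_1)^2/\Phi_\zeta$.

**Step 4: the first stage in the cell.** Near the circle $a_l=\sqrt3/2$, use the coordinates $\varphi=\arg z_l$ and $\xi=(a_l-\sqrt3/2,u')$. By Step 2, each $J_0+sE$ with $0\le s\le1$ is strongly concave in $\xi$ on a tube $|\xi|\le c$. Outside this tube and its negative, it is below its maximum by a constant.

The implicit function theorem gives a unique maximizer $\xi_s(\varphi)$ in each fiber, with $\|\xi_s\|_{C^2}=O(\zeta)$. By the rotational symmetry, $\max_\xi J_0$ does not depend on $\varphi$. Differentiating the fiberwise maximum in $s$ yields
$$
\Theta(\varphi):=\max_\xi J(\varphi,\xi)=\text{const}+\int_0^1E(\varphi,\xi_s(\varphi))\,ds .
$$
By (14), the integral equals $c'\zeta^2\{(\sqrt3+\cos\varphi)^2+\mathrm{err}(\varphi)\}$, with an error of the same $C^2$ size as in (14). Here $c'=3|\mathbf b|^2/4$ for $l\ge2$ and $c'=1/4$ for $l=1$.

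Conjugation shows that $\Theta$ is even. For small $\eta$ and $\zeta$, it follows that $\Theta(0)-\Theta(\varphi)\ge c\zeta^2\varphi^2$ on $[-\pi,\pi]$. Thus $J$ has a unique maximizer $\pm\mathbf u_1$, where $\mathbf u_1=\mathbf f_1+O(\zeta)$. It decreases by at least $c\zeta^2$ times the squared distance from $\pm\mathbf u_1$.

**Step 5: the other two stages and the gap.** In bilinear notation, a selected vector $\mathbf u_i$ imposes the constraint
$$
\ell_i(u):=Q_l(\mathbf u_i+B\mathbf u_i,u+Bu)=\bar Q(\mathbf u_i,u)+O(\zeta^2)[u]_l=0.\tag{15}
$$
The next two problems are therefore $O(\zeta)$ perturbations, in $C^2$, of the last two problems in Step 2. Their maximizers are unique up to sign, satisfy $\mathbf u_i=\mathbf f_i+O(\zeta)$, and retain quadratic decrease.

At each of the three stages, identify $u\in W_l$ with $v=2^{l-1}\Sigma^{-1/2}(u+Bu)$. For admissible $u$,
$$
D_j=\Phi_\zeta(u+Bu)\{J(\mathbf u_i)-J(u)\}\ge c\zeta^2\operatorname{dist}(u,\mathbb R\mathbf u_i)^2 .
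$$
If $u=a\mathbf u_i+w$ with $\ell_i(w)=0$, this distance is at least $|w|/2$. Under the same identification, $\|w\|_j\le C|w|$. Hence (1) holds with $\gamma_0=c\zeta^2$.

By uniqueness, each component is even or odd under conjugation. The first two in each cell are even and the third is odd, because they are close to $\mathbf f_1,\mathbf f_2,\mathbf f_3$. Assume inductively that the earlier odd components are the axes $y_1,\dots,y_{l-1}$. The admissible odd vectors then form the span of the axes $y_l,\dots,y_L$. On this span all $q_m'$ vanish and the objective equals $J_*$. By Step 2, the third component is exactly the axis $y_l$. For $l=L$, this gives $\mathbf v_d(P_0)=\pm\mathbf e_d$.

**Step 6: closing the induction.** Let $l<L$, and let $\mathbf n=(1,1,0)$ in cell $l+1$. We compute the tail part of the Lagrange condition $\nabla J(\mathbf u_i)=\sum_{m<i}\nu_{im}\ell_m$. The following three facts are used.

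- The multipliers are $\nu_{im}=\nabla J_*(\mathbf f_i)^\top\mathbf f_m+O(\zeta)$.
- At $\mathbf f_i$, the Hessian of $J_*$ has no mixed block between the cell and the tail, by evenness. Its tail block $H_i$ satisfies $H_i\preceq-cI$. It is scalar on each cell, because the $q_m$ with $m>l$ are quartic in the tail.- By (3), the tail gradient of $\partial_\zeta J_0|_{\zeta=0}$ at $\mathbf f_i$ is a multiple of that of $q_l'$. It therefore equals $k_i\mathbf n$ for a constant $k_i$, and $k_1=-\eta\sqrt3/8\ne0$.

Since $E=O(\zeta^2)$ in $C^1$, the condition reads
$$
H_i\mathbf u_i'+\zeta k_i\mathbf n=\sum_{m<i}\nu_{im}\bar Q\mathbf u_m'+O(\zeta^2),
$$
with $\bar Q$ viewed as a matrix. Solving for $i=1,2,3$ in turn gives $\mathbf u_i'=\zeta c_i\mathbf n+O(\zeta^2)$. The constants $c_i$ depend only on $S$ and $\eta$, and $c_1\ne0$. Define $\mathbf b=-\frac14\sum_ic_i\mathbf f_i\ne0$.

For $w\in W_{l+1}$, solve $\ell_i(w+h)=0$, $i=1,2,3$, for $h$ in cell $l$. By (15),
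$$
h=\zeta(\mathbf n^\top w)\mathbf b+O(\zeta^2)[w]_l .
$$
The next graph map is $w\mapsto h+Bh+B'w$. We have $Q_{l+1}=4Q_l$ and $[w]_l=[w]_{l+1}/4$. The difference between this map and $\zeta(\mathbf n^\top w)\mathbf b$ therefore has $Q_{l+1}^{1/2}$-norm at most
$$
\{\tfrac12\zeta^{3/2}+O(\zeta^2)\}[w]_{l+1}\le\zeta^{3/2}[w]_{l+1}.
$$
This is (13) for $l+1$. ∎

## References

Bali, J. L., Boente, G., Tyler, D. E., and Wang, J.-L. (2011). Robust functional principal components: A projection-pursuit approach. *Annals of Statistics*, 39:2852–2882.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389.

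Croux, C. and Ruiz-Gazen, A. (2005). High breakdown estimators for principal components: The projection-pursuit approach revisited. *Journal of Multivariate Analysis*, 95:206–226.

Cui, H., He, X., and Ng, K. W. (2003). Asymptotic distributions of principal components based on robust dispersions. *Biometrika*, 90:953–966.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46.

Derksen, H. and Makam, V. (2020). An exponential lower bound for the degrees of invariants of cubic forms and tensor actions. *Advances in Mathematics*, 368:107136.

Huber, P. J. (1985). Projection pursuit. *Annals of Statistics*, 13:435–475.

Kwak, N. (2008). Principal component analysis based on L1-norm maximization. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 30:1672–1680.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

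Li, G. and Chen, Z. (1985). Projection-pursuit approach to robust dispersion matrices and principal components: Primary theory and Monte Carlo. *Journal of the American Statistical Association*, 80:759–766.

Liao, F., Kim, J. L., Barnum, C., and Kyrillidis, A. (2023). On the error-propagation of inexact Hotelling's deflation for principal component analysis. arXiv:2310.04283.

Rousseeuw, P. J. and Croux, C. (1993). Alternatives to the median absolute deviation. *Journal of the American Statistical Association*, 88:1273–1283.

Sando, K. and Hino, H. (2020). Modal principal component analysis. *Neural Computation*, 32:1901–1935. arXiv:2008.03400.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vandchali, M. A., Liao, F., and Kyrillidis, A. (2025). One rank at a time: Cascading error dynamics in sequential learning. arXiv:2505.22602.
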